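# Instance-Optimal Incentive-Aware Resource Allocation under Long-Term Cost Constraints and Arbitrary Private Patience

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner repeatedly allocates a reusable resource, such as a GPU or a mobile clinic, to strategic agents under long-term cost constraints, without knowing their distributions. Dai, Golrezaei and Jaillet showed that, for smooth costs and a common discount factor $\gamma<1$, some equilibrium has $\widetilde O(\sqrt T)$ welfare regret over $T$ rounds. We replace this worst-case rate by the optimal regret of each instance. In the same protocol, with at least two agents, we give a mechanism under which every perfect Bayesian equilibrium is truthful. Its welfare is within an additive constant, independent of $T$, of the best online policy that knows the distributions and sees the true values. Costs need not be smooth, and each agent may discount by its own private nonincreasing sequence. Like the original model, this result assumes that agents know one another's distributions. Without that assumption we show that the worst-case cost of incentives is $\Theta(\sqrt T)$. One sealed message yields $O(\sqrt T)$ regret in every Bayes–Nash equilibrium, again for arbitrary private patience, and $\Omega(\sqrt T)$ is unavoidable on instances whose non-strategic regret is $O(1)$.

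## 1 Introduction

A cloud operator who lends out a GPU every hour under an energy cap must rely on users to say how much they need it. The cap links the hours together. Today's report changes tomorrow's budget and price, so an auction that is truthful in isolation can be manipulated when repeated.

Dai, Golrezaei and Jaillet (2025), henceforth DGJ, formalized this problem for $K$ agents and $d$ constraints. Their main result (Theorems 3.2 and B.2) is a feasible mechanism with an equilibrium of regret $\widetilde O(d^2\sqrt T+K^4)$. Their extended version (2026) has the same rate in $T$ and adds multi-unit allocation. Both assume smooth costs and a common discount factor $\gamma<1$. The bound of Theorem B.2 includes a term of order $(1-\gamma)^{-2}$.

The rate $\sqrt T$ is optimal in the worst case, but truthful agents often permit logarithmic or constant regret. Users of a platform also differ in patience, and the planner cannot observe it. This leads to our question:

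*How much welfare do incentives cost on a given instance, when each agent's patience is arbitrary and private?*

The answer depends on what agents know about each other.

- **With mutually known distributions, as in DGJ, the cost is a constant** (Theorem 3.1). The planner matches the optimal informed online policy up to a term that depends only on the budget rates.
- **With privately known distributions, $O(\sqrt T)$ is still attainable** (Theorem 3.2). The bound holds in every equilibrium, is logarithmic in $d$, and does not depend on $K$ or on patience. It requires the first-round reports to be sealed.
- **In the latter case the cost can be $\Omega(\sqrt T)$** (Theorem 3.3), even when non-strategic regret is bounded.

Our mechanisms ask agents to declare distributions, and with probability at most $1/T$ they make a very large payment. Section 5 discusses these limitations. Appendix A covers related work and the origins of our tools.

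## 2 Preliminaries

**Notations.** Vector inequalities are coordinatewise. The budget rates are $\boldsymbol\rho\in(0,1]^d$. We write $\underline\rho=\min_j\rho_j$, $\|\boldsymbol\rho^{-1}\|_1=\sum_j1/\rho_j$, and $L=\ln(d+1)$.

### 2.1 Values, Costs, Allocations, and Payments

We use Protocol 1 of DGJ. In round $t\in[T]$, agent $i\in[K]$ draws a private value $v_{t,i}\sim\mathcal V_i$ in $[0,1]$ and a public cost $\boldsymbol c_{t,i}\sim\mathcal C_i$ in $[0,1]^d$. All draws are independent. The agents simultaneously submit reports $u_{t,i}\in[0,1]$.

The planner chooses a winner $i_t\in\{0\}\cup[K]$. Index $0$ denotes forfeiting and has zero value, report, cost and payment. Only the winner pays, an amount $p_t\in\mathbb R$. The reports, winner and payment are then published.

The planner commits to a mechanism knowing only $T,K,d,\boldsymbol\rho$. It is *feasible* if $\sum_t\boldsymbol c_{t,i_t}\le T\boldsymbol\rho$ whatever the reports are. Maxima over possible winners include $0$, and ties go to the smallest index.

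### 2.2 Agents' Patience and Information

**Assumption 1** (Arbitrary patience). *Agent $i$ has weights $w_{1,i}\ge\dots\ge w_{T,i}>0$ and maximizes $\mathbb E\sum_t w_{t,i}(v_{t,i}-p_t)\mathbb 1[i_t=i]$.*

A type profile $\theta$ is drawn from a finitely supported common prior that the planner does not know. Agent $i$ observes $\theta_i$, which determines its weights and $\mathcal V_i$. The independence in Section 2.1 is conditional on $\theta$. The cost distributions are fixed and known to the agents. Agents may randomize privately, and payments are assumed integrable.

Distributions are *mutually known* if the $\mathcal V_i$ do not vary with $\theta$. DGJ study this case with $w_{t,i}=\gamma^t$.

### 2.3 Equilibria and Regret

A *Bayes–Nash equilibrium* (BNE) is a strategy profile from which no agent gains by deviating. This is the condition in DGJ's Definition 2. A *perfect Bayesian equilibrium* (PBE) also requires optimal play after every history, under some belief about the others' private histories. Our arguments about PBE hold for all beliefs.

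Let $\mathrm{OPT}$ be the expected welfare of the best feasible allocation in hindsight. The regret is
$$\mathfrak R_T=\mathrm{OPT}-\mathbb E\sum_tv_{t,i_t}.$$
Let $\mathrm{ON}(m,\boldsymbol B)$ be the largest expected welfare over $m$ rounds, with budget $\boldsymbol B$, of an online policy that knows the distributions and observes the true values. Put
$$\mathfrak R_T^{\rm on}=\mathrm{OPT}-\mathrm{ON}(T,T\boldsymbol\rho).$$
Such a policy can simulate any mechanism together with the agents' strategies. Hence $\mathfrak R_T\ge\mathfrak R_T^{\rm on}$ for every feasible mechanism on every instance.

## 3 Mechanisms Robust to Arbitrary Patience

Let $N=T-2$ and $q=T^{-2}$. Both mechanisms use the following components and forfeit every round for which no allocation is specified.

**Declarations.** Some reports are read as lists of distributions, through a fixed Borel bijection with $[0,1]$. The encoding only serves to fit these messages into the protocol.

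**Random Stop.** After collecting the reports of a round $t\le N$, the planner stops with probability $q$. Let $\tau$ be the stopping round, with $\tau=\infty$ if there is none. Rounds $2\le t\le N$ with $t<\tau$ are *standard*, and their payments will lie in $[0,1]$.

In round $\tau$ an agent is served at some *nominal price* $p$. The actual charge is $p\pm(|p|+2)$ with a fair random sign. It has mean $p$ and lies outside $[0,1]$, so the public history records the stop.

**Final Test.** For a value distribution $\mathcal V$, let $U_{\mathcal V}(p)=\mathbb E_{v\sim\mathcal V}(v-p)_+$. In round $T$ the planner picks a uniformly random agent $i$ and tests one of its declarations, which includes a distribution $\widehat{\mathcal V}_i$ for its own value. Each of two branches has probability $1/2$.

- Draw $p\sim\mathrm{Unif}[0,1]$. With probability $(1+U_{\widehat{\mathcal V}_i}(p))/2$, offer the resource at price $p$, selling if $u_{T,i}\ge p$.
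- Serve $i$ and charge $\frac14\int_0^1U_{\widehat{\mathcal V}_i}^2$. If the declaration lists all value and cost distributions, it implies a joint distribution function $\widehat F$ for $(\boldsymbol v_{T,-i},\boldsymbol c_T)$. In that case add the charge $\mathbb E_z(\widehat F(z)-\mathbb 1[(\boldsymbol u_{T,-i},\boldsymbol c_T)\le z])^2$, where $z$ is uniform on $[0,2]^{K-1+Kd}$.

---

**Algorithm 1: Mutually known distributions.** Let $i^+$ be the cyclic successor of $i$ in $[K]$.

1. *Round 1.* Each agent declares a full profile $(\mathcal V_j,\mathcal C_j)_{j\in[K]}$. Set $\boldsymbol B_2=T\boldsymbol\rho-3\cdot\mathbf 1$. Under agent 1's declaration, compute $W_{N+1}\equiv0$ and
$$W_t(\boldsymbol B)=\mathbb E\max_{i:\,\boldsymbol c_i\le\boldsymbol B}\{v_i+W_{t+1}(\boldsymbol B-\boldsymbol c_i)\}.$$
2. *Standard round $t$.* Consider only indices with $\boldsymbol c_{t,i}\le\boldsymbol B_t$, and let $\sigma_{t,i}=W_{t+1}(\boldsymbol B_t)-W_{t+1}(\boldsymbol B_t-\boldsymbol c_{t,i})\ge0$. The winner maximizes $u_{t,i}-\sigma_{t,i}$. If $i_t\ne0$, it pays $\sigma_{t,i_t}+\max_{j\ne i_t}(u_{t,j}-\sigma_{t,j})$. Set $\boldsymbol B_{t+1}=\boldsymbol B_t-\boldsymbol c_{t,i_t}$.
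3. *Round $\tau$.* If $\tau=1$, serve a uniformly random agent at nominal price $0$. Otherwise draw $i\in[K]$ and $p\in[0,1]$ uniformly. Serve $i$ at nominal price $p$ if $u_{\tau,i}\ge p$, and serve $i^+$ at nominal price $0$ if not. For $\tau\ge2$, let $\boldsymbol B_{\tau+1}$ be the budget that Step 2 would have left.
4. *Round $\tau+1$.* Each agent $j$ declares a second profile $P'_j$. Serve a uniformly random agent $i$ and charge the *fee*
$$K(1-q)^2q^{-1}\,s_{\tau+1,i}(\boldsymbol B_{\tau+1};P'_{i^+}).$$
Here $s_{t,i}(\boldsymbol B;P')$ is $i$'s expected gain in the round-$t$ auction of Step 2 at budget $\boldsymbol B$, when draws follow $P'$ and reports are truthful. Set $s_{N+1,i}=0$.
5. *Round $T$.* Test the first or second declaration with equal probability, or the first if there is no second.

---

The second mechanism needs more notation. Let $n=KT$ and $\mathcal B=\{0,1/n,\dots,1\}$. Let $\mathcal G$ be the finite set of distributions on $\mathcal B$ whose masses are multiples of $1/n$. Write $\bar{\boldsymbol c}$ for costs rounded up to multiples of $1/n$. The *bid* $b_{t,i}$ is $u_{t,i}$ rounded down to $\mathcal B$.

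Let $\Lambda=\{\boldsymbol\lambda\ge0:\boldsymbol\lambda^\top\boldsymbol\rho\le1\}$. For a profile $G$ of independent value distributions, define
$$f(G,\boldsymbol\lambda,\boldsymbol c)=\boldsymbol\lambda^\top\boldsymbol\rho+\mathbb E_{\boldsymbol b\sim G}\max_i(b_i-\boldsymbol\lambda^\top\boldsymbol c_i),\qquad M_t(G)=\min_{\boldsymbol\lambda\in\Lambda}\frac1{t-1}\sum_{s=2}^tf(G,\boldsymbol\lambda,\bar{\boldsymbol c}_s).$$
The quantity $M_t(G)$ is a dual estimate of the optimal per-round welfare under $G$.

---

**Algorithm 2: Privately known distributions.** Round-1 reports are seen only by the planner.

1. *Round 1.* Agent $i$ declares $\widehat{\mathcal V}_i$ and a schedule of *claims* $G_{2,i},\dots,G_{N,i}\in\mathcal G$.
2. *Standard round $t$.* The round is *active* if $\sum_{2\le s<t}\bar{\boldsymbol c}_{s,i_s}\le T\boldsymbol\rho-4\cdot\mathbf 1$. If it is active, the winner maximizes $b_{t,i}-\boldsymbol\lambda_t^\top\bar{\boldsymbol c}_{t,i}$ and pays its bid. With $\eta=\sqrt{\underline\rho L/(2T)}$, the prices are
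$$\lambda_{t,j}=\frac1{\rho_j}\cdot\frac{e^{\eta z_{t,j}}}{1+\sum_{k=1}^de^{\eta z_{t,k}}},\qquad z_{t,j}=\sum_{2\le s<t}\Big(\frac{\bar c_{s,i_s,j}}{\rho_j}-1\Big).\tag{1}$$
3. *Round $\tau$.* Serve a uniformly random agent $i$ at nominal price $-K(1-q)q^{-1}(\beta_{\tau,i}+r_{\tau,i})$, or $0$ if $\tau=1$. Here
$$r_{t,i}=M_t(\widehat{\mathcal V}_{<i},G_{t,i},G_{t,>i})-M_t(\widehat{\mathcal V}_{<i},\delta_0,G_{t,>i}),$$
where $\delta_0$ is the point mass at $0$. In inactive rounds $\beta_{t,i}=0$. In active rounds $\beta_{t,i}=h_{t,i}-h_{t,i-1}$, where $h_{t,i}=\mathbb E_{\boldsymbol b'}\max_j(b'_j-\boldsymbol\lambda_t^\top\bar{\boldsymbol c}_{t,j})$ with $b'_j=b_{t,j}$ for $j\le i$ and independent $b'_j\sim G_{t,j}$ for $j>i$.
4. *Round $T$.* Test the declared value distribution.

---

**Main Results.** The first two theorems use Assumption 1 and place no regularity condition on the distributions.

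**Theorem 3.1** (Instance optimality). *Suppose that $K\ge2$, $T\underline\rho\ge6$, and distributions are mutually known. Algorithm 1 is feasible and has a PBE. In every PBE all declarations are true, $u_{t,i}=v_{t,i}$ in all standard rounds, and*
$$\mathfrak R_T^{\rm on}\le\mathfrak R_T\le\mathfrak R_T^{\rm on}+8\|\boldsymbol\rho^{-1}\|_1+4.$$

**Theorem 3.2** (No mutual knowledge). *Suppose that $K\ge1$ and $T\underline\rho\ge\max\{6,L\}$. For every prior, Algorithm 2 is feasible and has a BNE. In every BNE,*
$$\mathfrak R_T\le14\sqrt{T\ln(d+1)/\underline\rho}.$$

If either condition on $T\underline\rho$ fails, never allocating already meets the corresponding regret bound. In particular, $\mathfrak R_T^{\rm on}\le14\sqrt{TL/\underline\rho}$ always holds, so Theorem 3.1 contains DGJ's rate.

On easier instances it gives much more. For fixed finitely supported distributions and fixed $\boldsymbol\rho$, we have $\mathfrak R_T^{\rm on}=O(1)$ (Li and Zhang, 2026, Theorem 3.1; see also Vera and Banerjee, 2021). Regret with strategic agents is then $O(1)$ as well.

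**Theorem 3.3** (Cost of incentives). *Let $K=d=1$, let all costs be $1$, and let $\rho=1/2$. Let $T$ be even and $w_t=(1-1/H)^t$ for an integer $2\le H\le T/40000$. The value distribution is uniform on $\{0,\frac1{16}\}$ or uniform on $\{\frac12,\frac9{16}\}$, each with prior probability $1/2$. Then $\mathfrak R_T^{\rm on}=O(1)$, but every BNE of every feasible mechanism has*
$$\mathfrak R_T\ge10^{-5}\sqrt H.$$
*This holds even if the planner knows $H$ and the prior. It remains true if we add agents of value $0$ who do not know which distribution was drawn.*

Taking $H=\lfloor T/40000\rfloor$ shows that Theorem 3.2 is tight in $T$. It also shows that Theorem 3.1 fails if either $K\ge2$ or mutual knowledge is dropped.

## 4 Analysis Sketch of Theorems 3.1–3.3

Complete proofs are in Appendices B–E.

### 4.1 Removing the Value of the Future

An agent misreports in order to reach a state in which it expects larger gains. In Algorithm 1 the expected fee in each round equals the expected auction gain in that same round. They cancel date by date, whatever the weights are. The fee is computed from a peer's declaration, which the final test makes truthful. Each agent is therefore indifferent to the remaining budget, and even to the policy being run. This lets the planner ask the agents for the model and execute its optimal policy.

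### 4.2 Guarantees That Telescope

In Algorithm 2, let $m_{t,i}$ be $M_t$ evaluated at the true distributions of agents $1,\dots,i$ and the claims of the rest. Up to terms it cannot influence, agent $i$'s round-$t$ payoff is
$$Y_{t,i}=(v_{t,i}-b_{t,i})\mathbb 1[i_t=i]+\beta_{t,i}+m_{t,i-1}-m_{t,i}.\tag{2}$$
Claiming and bidding honestly from any date onward secures $\mathbb EY_{t,i}\ge-2/n$ from that date, and leaves earlier payoffs unchanged. The constant sequence is a nonnegative combination of the tails of any positive nonincreasing sequence. Hence the *undiscounted* sum of the $Y_{t,i}$ is almost nonnegative in equilibrium. These inequalities can now be added across agents of different patience. The $m_{t,i}$ telescope, leaving the inequality that primal-dual analysis needs.

### 4.3 Why Private Distributions Are Costly

In Theorem 3.3, efficiency requires nearly the same allocation rule for both types. That rule must accommodate demand fluctuations of size $\sqrt H$ in the first $H$ rounds. The high type can therefore imitate a lucky low type and obtain order $\sqrt H$ extra early units cheaply. Preventing this costs order $\sqrt H$ welfare.

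## 5 Conclusion and Future Directions

For arbitrary private patience, incentives cost $O(1)$ when agents know one another's distributions and $\Theta(\sqrt T)$ in the worst case when they do not.

Several limitations remain. A stop triggers a payment of size $O(KT^2)$, which the protocol permits but which relies on risk neutrality. Appendix B.4 shows that bounded payments suffice under a richer protocol. The mechanisms also rely on exact optimization and exact knowledge of distributions, and Algorithm 1 solves a full dynamic program. We do not claim budget balance, ex-post individual rationality, or resistance to collusion. Determining the cost of these requirements is a natural next step.

# Appendices

## A More Discussions on Related Work

**Constrained Online Allocation.** The allocation rule of Algorithm 2 is dual mirror descent (Balseiro et al., 2023), and Lemma D.3 is the standard exponential-weights bound. Our contribution there is the payment rule and its analysis. Arlotto and Gurvich (2019) proved both constant regret for fixed multisecretary instances and a worst-case $\Omega(\sqrt T)$ bound. Their lower bound applies to truthful agents, whereas Theorem 3.3 isolates a loss caused by incentives. Yin et al. (2022) treat identically distributed strategic agents under quotas, without money.

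**Dynamic Mechanism Design.** Bergemann and Välimäki (2010) and Athey and Segal (2013) implement efficient policies when the designer knows the stochastic model and a common discount factor. Our terms $\beta_{t,i}$ are the sequential externality payments of Csóka (2021), who also derives efficiency from utility guarantees. Csóka (2025) extends such guarantees to declared types.

The rebate $r_{t,i}$ is inspired by the surplus subsidy of Loeb and Magat (1979). Using a report only to set other agents' transfers follows Mezzetti (2004), and summing deviation inequalities is the smoothness method (Syrgkanis and Tardos, 2013). We add sealed schedules and the hybrid profiles $m_{t,i}$. Making expected future gains independent of current reports is a principle of the bank-account mechanisms of Mirrokni et al. (2016).

**Eliciting Distributions.** Azar et al. (2012) and Chen et al. (2017) obtain priors from bidders in order to raise revenue in static auctions. Our test combines random pricing (Becker et al., 1964), also used by DGJ, with the scoring rule of Matheson and Winkler (1976).

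## B Proof of Main Theorems

In both algorithms the standard rounds consume at most $T\boldsymbol\rho-3\cdot\mathbf 1$, and at most three other rounds allocate. Both are therefore feasible.

Call the play of rounds $1,\dots,N$ in the absence of a stop the *unstopped play*. The actual play agrees with it up to the reports of round $\tau$, and $\tau$ is independent of it. Since $\Pr[\tau<\infty]\le1/T$, actual expected welfare is at least that of the unstopped play minus $1$.

### B.1 Proof of Theorem 3.1

Lemma C.1 gives existence and truthfulness. With true declarations and reports, Step 2 selects the maximizer in the Bellman recursion. The unstopped play thus earns $\mathrm{ON}(T-3,T\boldsymbol\rho-3\cdot\mathbf 1)$. Removing three rounds loses at most $3$. By Lemma E.2, removing three units of each budget loses at most $8\|\boldsymbol\rho^{-1}\|_1$. The stop loses at most $1$. The lower bound was noted in Section 2.3. ∎

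### B.2 Proof of Theorem 3.2

Lemma D.2 gives existence. Fix any BNE, and let all quantities refer to its unstopped play. Define
$$D(G)=\min_{\boldsymbol\lambda\in\Lambda}\mathbb E_{\bar{\boldsymbol c}}f(G,\boldsymbol\lambda,\bar{\boldsymbol c})\in[0,1],\qquad\Delta=\sqrt{8TL/\underline\rho}.$$

**Step 1: Sum over agents.** In an active round, $\sum_i\beta_{t,i}=h_{t,K}-h_{t,0}$ and $h_{t,K}=b_{t,i_t}-\boldsymbol\lambda_t^\top\bar{\boldsymbol c}_{t,i_t}$. By (2),
$$\sum_iY_{t,i}=v_{t,i_t}-\boldsymbol\lambda_t^\top(\bar{\boldsymbol c}_{t,i_t}-\boldsymbol\rho)-f(G_t,\boldsymbol\lambda_t,\bar{\boldsymbol c}_t)+m_{t,0}-m_{t,K}.$$
In an inactive round the sum is $m_{t,0}-m_{t,K}$.

Given the claims and the past, $f(G_t,\boldsymbol\lambda_t,\bar{\boldsymbol c}_t)$ has mean at least $D(G_t)$. The claims are independent of the costs from round 2 onward, so $\mathbb Em_{t,0}=\mathbb EM_t(G_t)\le\mathbb ED(G_t)$. Let $I$ be the number of inactive rounds. Using $D\le1$ for those rounds, and Lemma D.1 for the first inequality, we obtain
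$$-2\le\mathbb E\sum_{t=2}^N\sum_iY_{t,i}\le\mathbb E\Big[\sum_{t=2}^N(v_{t,i_t}-m_{t,K})+I-\sum_{t\text{ active}}\boldsymbol\lambda_t^\top(\bar{\boldsymbol c}_{t,i_t}-\boldsymbol\rho)\Big].\tag{3}$$

**Step 2: Account for inactive rounds.** The active rounds form an initial segment of length $T-3-I$. If $I>0$, their rounded consumption of some resource $j$ exceeds $T\rho_j-4$. Then $\sum_{t\text{ active}}(\bar c_{t,i_t,j}/\rho_j-1)\ge I-4/\underline\rho$.

We have $\eta\le\underline\rho$ because $T\underline\rho\ge L$. Apply Lemma D.3 with $\boldsymbol\lambda=\boldsymbol e_j/\rho_j$, or with $\boldsymbol\lambda=0$ if $I=0$. This gives
$$\sum_{t\text{ active}}\boldsymbol\lambda_t^\top(\bar{\boldsymbol c}_{t,i_t}-\boldsymbol\rho)\ge I-4/\underline\rho-\Delta.$$
Summing Lemma D.4 over $t$ gives $\sum_t\mathbb Em_{t,K}\ge(T-3)\mathbb ED(\mathcal V)-2\Delta$. Substituting both bounds in (3),
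$$\mathbb E\sum_{t=2}^Nv_{t,i_t}\ge T\,\mathbb ED(\mathcal V)-3\Delta-4/\underline\rho-5.$$

**Step 3: Bound the benchmark.** For any $\boldsymbol\lambda\in\Lambda$, a feasible allocation has welfare at most $T\boldsymbol\lambda^\top\boldsymbol\rho+\sum_t\max_i(v_{t,i}-\boldsymbol\lambda^\top\boldsymbol c_{t,i})$. Rounding the costs changes this by at most $T\|\boldsymbol\lambda\|_1/n\le1/\underline\rho$. Taking expectations given $\theta$ and minimizing over $\boldsymbol\lambda$ yields $\mathrm{OPT}\le T\,\mathbb ED(\mathcal V)+1/\underline\rho$. Including the stop,
$$\mathfrak R_T\le3\Delta+5/\underline\rho+6\le3\Delta+11/\underline\rho\le14\sqrt{TL/\underline\rho}.$$
The last step uses $1/\underline\rho\le\sqrt{T/(6\underline\rho)}$ and $L\ge\ln2$. ∎

### B.3 Proof of Theorem 3.3

Write $v_t=k/2+\xi_t/16$, where $k\in\{0,1\}$ is the type and the $\xi_t$ are independent fair bits. For $k=0$, accepting positive values while the budget lasts has zero regret. For $k=1$, use Theorem 1 of Arlotto and Gurvich (2019): with unit costs and a known finitely supported distribution of positive values, regret is bounded uniformly in the horizon and budget. Hence $\mathfrak R_T^{\rm on}=O(1)$.

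Fix a BNE, treating the strategies of any uninformed agents as part of the mechanism. Let $x_t$ indicate that the informed agent is served, and let $R_k$ be the regret given type $k$. Under type $k$'s strategy define
$$A_k(\xi)=\mathbb E\Big[\sum_tw_tx_t\Bigm|\xi\Big],\qquad J_k(\xi)=\mathbb E\Big[\sum_tw_t(\xi_t/16-p_t)x_t\Bigm|\xi\Big].$$

**Step 1: Tilt the input.** Let $S=\sum_{t\le H}(\xi_t-\frac12)$, $\phi=\operatorname{sign}S$, and $\mu=\mathbb E|S|$. Hölder's inequality and $\mathbb ES^4\le3(\mathbb ES^2)^2$ give $\mu\ge\sqrt H/4$. Let $Q_\pm$ have density $1\pm\phi$ with respect to the law of $\xi$.

Since $\phi$ is nondecreasing, under $Q_+$ each bit is $1$ with conditional probability at least $1/2$, given the earlier bits. The agent can therefore generate online a sequence $\xi^+\sim Q_+$ with $\xi^+\ge\xi$. The expected number of changed bits is $\mathbb E[\phi S]=\mu$. Likewise it can generate $\xi^-\sim Q_-$ with $\xi^-\le\xi$.

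**Step 2: Use three deviations.** Type 0 gains neither by running its own strategy on $\xi^-$ nor by running type 1's strategy on $\xi$. Thus
$$\mathbb E[(1-\phi)J_0]\le\mathbb EJ_0,\qquad\mathbb EJ_1\le\mathbb EJ_0.$$
Together these imply $\mathbb E[(1+\phi)J_0]\ge\mathbb EJ_1$. Type 1 does not gain by running type 0's strategy on $\xi^+$, so
$$\mathbb E[(1+\phi)(J_0+A_0/2)]-\mu/16\le\mathbb E[J_1+A_1/2].$$
It follows that
$$\mathbb E[(1+\phi)A_0]-\mathbb EA_1\le\mu/8.\tag{4}$$

**Step 3: Use efficiency.** Let $A^*=\sum_tw_t\xi_t$ and $w_{T+1}=0$. Summation by parts gives
$$\sum_tw_t(x_t-\xi_t)=\sum_s(w_s-w_{s+1})\sum_{t\le s}(x_t-\xi_t).$$
By Lemma E.3 and $\sum_sw_s\le H$, we get $\mathbb E|A_k-A^*|\le e_k:=384R_k+H/\sqrt T$.

By symmetry $\mathbb E[\phi\xi_t]=\mu/H$ for $t\le H$, and it vanishes for $t>H$. Hence $\mathbb E[\phi A^*]\ge w_H\mu\ge\mu/4$. The left side of (4) is therefore at least $\mu/4-2e_0-e_1$. Since $\mathfrak R_T=(R_0+R_1)/2$,
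$$\sqrt H/32\le\mu/8\le2e_0+e_1\le1536\,\mathfrak R_T+3H/\sqrt T.$$
Finally $3H/\sqrt T\le\sqrt H/64$, which gives $\mathfrak R_T\ge\sqrt H/98304$. ∎

### B.4 Bounded Payments When Non-Winners Can Be Charged

Suppose transfers to and from non-winners are allowed.

In Algorithm 1, delete Step 4 and collect a declaration with each report. In every round $2\le t\le\min\{\tau,N\}$, charge each agent $i$ the fee $(1-q)s_{t,i}$ computed from the current declaration of $i^+$. Test a uniformly chosen past declaration. The induction in Lemma C.1 applies with one test-loss term for each past declaration.

In Algorithm 2, omit the stop and credit $\beta_{t,i}+r_{t,i}\in[-1,2]$ in each round, disclosing the credits only at the end. Equation (5) below then holds with $a_t=w_{t,i}$, and the rest of the proof is unchanged.

Both regret bounds therefore hold with payments bounded by an absolute constant.

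## C Incentives under Algorithm 1

**Lemma C.1.** *Always declaring and reporting truthfully is a PBE. In every PBE, all declarations are true and all reports in rounds $2,\dots,\min\{\tau,N\}$ are truthful.*

*Proof.* Fix a PBE and argue backward. By Lemma E.1, reports in round $T$ are truthful after every history. An agent's second declaration then affects its own utility only through its test, because its fee uses another agent's declaration. By Lemma E.1 again, second declarations are true after every history. Write $s_{t,i}(\boldsymbol B)$ for the expected gain under the true profile. Let $\ell_i\ge0$ be the test loss of $i$'s first declaration, as defined in Lemma E.1.

We prove the following for $t=N+1,N,\dots,2$.

> Consider any history at which the reports of round $t-1$ have been collected, no earlier stop has occurred, and the planner is about to decide whether to stop. Agent $i$'s expected utility from rounds $t,\dots,T$ equals $C_{t,i}-\kappa_{t,i}\ell_i$. The numbers $C_{t,i}$ and $\kappa_{t,i}>0$ depend only on $t$, its weights, and the true distributions.

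For $t=N+1$, only a possible free allocation and the test remain, so the statement holds.

Assume it for $t+1$, and suppose round $t$ is reached without a stop. Agent $i$'s report then affects its utility only through round $t$.

- With probability $1-q$ the auction is run. If $i$'s cost fits the budget, it wins above a threshold that does not depend on its report, and pays that threshold. Truthful reporting is optimal.
- With probability $q$ Step 3 is run. Reporting $u$ instead of $v_{t,i}$ then loses $(u-v_{t,i})^2/(2K)$ in expectation.

So the truthful report is uniquely optimal, whatever the others report. Let $g_i$ be $i$'s expected gain in Step 3 when all are truthful. It depends only on the true distributions.

Now return to the moment before the stopping decision of round $t-1$. Agent $i$'s expected gain in round $t$ is
$$(1-q)\big[(1-q)s_{t,i}(\boldsymbol B_t)+qg_i\big]+\frac qK\Big[\mathbb Ev_{t,i}-\frac{K(1-q)^2}{q}s_{t,i}(\boldsymbol B_t)\Big]=(1-q)qg_i+\frac qK\mathbb Ev_{t,i}.$$
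This depends on neither $\boldsymbol B_t$ nor $W$. If there is no stop in round $t-1$, later utility has the required form by induction. If there is a stop, only the test remains, and it has the required form by Lemma E.1. This completes the induction.

The gain in round 1 does not depend on the reports. By the statement for $t=2$, each first declaration must minimize $\ell_i$, so it is true.

Conversely, under the truthful profile the same computation shows that no one-round deviation is profitable after any history, under any belief. The horizon is finite, so this profile is a PBE. ∎

## D Incentives and Learning under Algorithm 2

**Lemma D.1** (Undiscounted guarantee). *In every BNE, $\widehat{\mathcal V}_i=\mathcal V_i$ almost surely and $\mathbb E\sum_{t=2}^NY_{t,i}\ge-2T/n$ for every $i$.*

*Proof.* Condition throughout on $\theta_i$.

**Step 1: Declarations are true.** The sealed $\widehat{\mathcal V}_i$ affects neither the public history before the stop nor $i$'s own stopping payment. After the stop, $i$'s payoff depends only on its own declaration and final report. Agent $i$ can therefore substitute $\mathcal V_i$, report truthfully in round $T$, and otherwise act as before. By Lemma E.1 this is strictly profitable unless it already does both almost surely.

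**Step 2: Rewrite the utility.** Round $t\in\{2,\dots,N\}$ is standard with probability $(1-q)^t$. It is the stopping round with $i$ served with probability $q(1-q)^{t-1}/K$. Let $a_t=(1-q)^tw_{t,i}$. Up to a constant, $i$'s utility is
$$\mathbb E\sum_{t=2}^Na_t\big[(v_{t,i}-b_{t,i})\mathbb 1[i_t=i]+\beta_{t,i}+r_{t,i}\big],\tag{5}$$
evaluated on the unstopped play. The bracket differs from $Y_{t,i}$ by $m_{t,i}-M_t(\mathcal V_{<i},\delta_0,G_{t,>i})$. This difference depends only on $\theta$, the costs, and the others' round-1 claims, none of which $i$ can influence. So $i$ maximizes $\mathbb E\sum_ta_tY_{t,i}$.

**Step 3: Round the true distribution.** Let $Q$ be the quantile function of $\mathcal V_i$, with $Q(0)=0$. Using private randomness, the agent can write $v_{t,i}=Q(\omega)$ with $\omega$ uniform on $[0,1]$. Define the *honest bid*
$$b=\frac1n\big\lfloor nQ(\lfloor n\omega\rfloor/n)\big\rfloor.$$
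Its law $\overline{\mathcal V}_i$ belongs to $\mathcal G$, and $b\le v_{t,i}$. Each of the two roundings loses at most $1/n$ in expectation, so $\mathbb E(v_{t,i}-b)\le2/n$.

**Step 4: Deviate from round $s$ onward.** The agent draws its equilibrium schedule, replaces all claims for $t\ge s$ by $\overline{\mathcal V}_i$, and submits the result. Before round $s$ it bids as it would have with the original schedule. From round $s$ it bids honestly.

Schedules are sealed and do not enter the standard rounds, so the law of $Y_{t,i}$ is unchanged for $t<s$. For $t\ge s$, consider the three parts of (2).

- The first part is nonnegative, since $b_{t,i}\le v_{t,i}$.
- Given $\theta$, the schedules, the past, the current costs and the others' bids, $b_{t,i}$ has law $G_{t,i}$. Hence $\mathbb E\beta_{t,i}=0$.
- Replacing $\mathcal V_i$ by $\overline{\mathcal V}_i$ lowers $f$ by at most $2/n$ for all prices and costs. Hence $m_{t,i-1}-m_{t,i}\ge-2/n$.

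The deviation is unprofitable. Writing $y_t=\mathbb EY_{t,i}+2/n$ for the equilibrium values, we conclude that $\sum_{t=s}^Na_ty_t\ge0$ for every $s\ge2$.

**Step 5: Remove the weights.** Put $\alpha_2=1/a_2$ and $\alpha_s=1/a_s-1/a_{s-1}\ge0$ for $s>2$. Then
$$\sum_{t=2}^Ny_t=\sum_{s=2}^N\alpha_s\sum_{t=s}^Na_ty_t\ge0.$$
Averaging over $\theta_i$ finishes the proof. ∎

**Lemma D.2** (Existence). *Algorithm 2 has a BNE.*

*Proof.* By Step 1 above, declaring $\mathcal V_i$ and reporting truthfully in round $T$ is optimal against any opponents. Fix these choices.

Call a strategy *coarse* if its schedule is drawn from a lottery depending only on $\theta_i$, and its reports in rounds $2,\dots,N$ lie in $\mathcal B$ and depend only on $\theta_i$, its schedule, the record of bids and rounded costs, and the current value. Against mixtures of coarse strategies, past values and unrounded data carry no further information about remaining payoffs. Backward induction therefore gives a coarse best response.

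A coarse strategy consists of finitely many lotteries over schedules and finitely many rules $\pi:[0,1]\to\triangle(\mathcal B)$. A rule affects utilities only through the vector $(\mathbb E\pi_b(v),\mathbb E[v\pi_b(v)])_{b\in\mathcal B}$. These vectors form a compact set, being a continuous image of the weak-* compact set of rules. Utilities are polynomials in these vectors and the lotteries.

A game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium (Glicksberg, 1952). Since the payoffs are polynomials, Carathéodory's theorem lets us take the mixtures finitely supported. They define a BNE. ∎

**Lemma D.3** (Dual regret). *Run the rule (1), with any $0<\eta\le\underline\rho$, for $m$ rounds on arbitrary bids in $[0,1]$. For every $\boldsymbol\lambda\in\Lambda$,*
$$\sum_t(\boldsymbol\lambda-\boldsymbol\lambda_t)^\top(\bar{\boldsymbol c}_{t,i_t}-\boldsymbol\rho)\le L/\eta+2\eta m/\underline\rho.$$

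*Proof.* Let $\Phi_t=\eta^{-1}\ln(1+\sum_je^{\eta z_{t,j}})$ and $g_j=\bar c_{t,i_t,j}/\rho_j-1$. Then $\eta g_j\le1$ and $g_j^2\le\bar c_{t,i_t,j}/(\rho_j\underline\rho)+1$. The winner does at least as well as forfeiting, so $\boldsymbol\lambda_t^\top\bar{\boldsymbol c}_{t,i_t}\le1$. Using $e^x\le1+x+x^2$ for $x\le1$,
$$\Phi_{t+1}-\Phi_t\le\sum_j\rho_j\lambda_{t,j}(g_j+\eta g_j^2)\le\boldsymbol\lambda_t^\top(\bar{\boldsymbol c}_{t,i_t}-\boldsymbol\rho)+2\eta/\underline\rho.$$
The initial potential is $L/\eta$. The final potential is at least $\max\{0,\max_jz_j\}$, which is at least $\sum_t\boldsymbol\lambda^\top(\bar{\boldsymbol c}_{t,i_t}-\boldsymbol\rho)$. Summing the increments proves the lemma. ∎

**Lemma D.4** (Sampling error). *Given $\theta$, we have $\mathbb EM_t(\mathcal V)\ge D(\mathcal V)-\sqrt{8L/(\underline\rho(t-1))}$.*

*Proof.* Let $m=t-1$ and $\eta=\sqrt{\underline\rho L/(2m)}$. If $\eta>\underline\rho$, the error term exceeds $1$ and the claim is trivial. Otherwise run (1), without a budget check, on $\bar{\boldsymbol c}_2,\dots,\bar{\boldsymbol c}_t$ and fresh bids $\boldsymbol v'_s\sim\mathcal V$. By Lemma D.3, for every $\boldsymbol\lambda\in\Lambda$,
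$$\sum_s\Big[\boldsymbol\lambda^\top\boldsymbol\rho+\max_i(v'_{s,i}-\boldsymbol\lambda^\top\bar{\boldsymbol c}_{s,i})\Big]\ge\sum_s\Big[v'_{s,i_s}-\boldsymbol\lambda_s^\top(\bar{\boldsymbol c}_{s,i_s}-\boldsymbol\rho)\Big]-\sqrt{8mL/\underline\rho}.$$
Average over the fresh bids, minimize over $\boldsymbol\lambda$, and then average over the costs. The left side becomes $m\,\mathbb EM_t(\mathcal V)$. Each summand on the right has mean at least $D(\mathcal V)$, because $\boldsymbol\lambda_s$ depends only on earlier draws. ∎

## E Auxiliary Lemmas

**Lemma E.1** (Final test). *The truthful report is uniquely optimal in round $T$. When all reports in that round are truthful, the tested agent's expected gain is a constant minus a test loss $\ell\ge0$. The loss is zero exactly when the tested declaration is true.*

*Proof.* Write $U=U_{\mathcal V_i}$ and $\widehat U=U_{\widehat{\mathcal V}_i}$. The agent's own report matters only in the first branch. Reporting $u\ne v$ loses $\frac14\int_v^u(1+\widehat U(p))(p-v)\,dp>0$.

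With a truthful report, the expected gain before the charge involving $\widehat F$ is
$$\tfrac14\int_0^1(1+\widehat U)U+\tfrac12\mathbb Ev-\tfrac18\int_0^1\widehat U^2=\text{const}-\tfrac18\int_0^1(\widehat U-U)^2.$$
If $F$ is the true distribution function, that charge contributes $\text{const}-\frac12\mathbb E_z(\widehat F(z)-F(z))^2$.

The function $U$ is continuous and determines $\mathcal V_i$, since its right derivative at $p$ is $-\Pr[v>p]$. By right-continuity, agreement of $\widehat F$ and $F$ almost everywhere on the cube of side $2$ implies that the two laws on the unit cube coincide. ∎

**Lemma E.2** (Reserving budget). *If $T\underline\rho\ge6$, then*
$$\mathrm{ON}(T,T\boldsymbol\rho-3\cdot\mathbf 1)\ge\mathrm{ON}(T,T\boldsymbol\rho)-8\|\boldsymbol\rho^{-1}\|_1.$$

*Proof.* Simulate an optimal policy for the budget $T\boldsymbol\rho$, and let $S_{t,j}$ be its consumption of resource $j$ through round $t$. Independently draw $\zeta_j$ uniformly from $[0,T\rho_j-3]$. Follow the simulation, except that round $t$ is forfeited whenever $(S_{t-1,j},S_{t,j}]$ meets $(\zeta_j,\zeta_j+3]$ for some $j$.

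The retained intervals for resource $j$ are disjoint subsets of $(0,T\rho_j]\setminus(\zeta_j,\zeta_j+3]$, so the smaller budget is respected. Given the simulation, each round is forfeited with probability at most $\sum_j4/(T\rho_j-3)\le8\|\boldsymbol\rho^{-1}\|_1/T$. Each forfeit loses at most $1$. ∎

**Lemma E.3** (Efficient policies follow demand). *In the setting of Appendix B.3, any feasible online policy with regret $R$ for a given type satisfies*
$$\mathbb E\Big|\sum_{t\le s}(x_t-\xi_t)\Big|\le384R+s/\sqrt T\qquad\text{for all }s\in[T].$$

*Proof.* Define
$$X=\sum_{t\le s}(x_t-\xi_t),\qquad Z=\sum_{t\le T}(\xi_t-\tfrac12),\qquad\Gamma=\min\Big\{\sum_t\xi_t,\frac T2\Big\}-\sum_t\xi_tx_t\ge0.$$
The hindsight optimum allocates $T/2$ times and prefers rounds with $\xi_t=1$, so $\mathbb E\Gamma\le16R$.

If $X\ge0$, at least $X$ zeros are accepted, so at most $T/2-X$ ones are accepted. If $X<0$, at least $|X|$ ones are rejected. Let $\varepsilon=1$ in the first case and $\varepsilon=-1$ in the second. In both cases,
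$$\Gamma\ge|X|-(-\varepsilon Z)_+.$$
For $s>T/2$ this gives $\mathbb E|X|\le16R+\sqrt T/2$, which suffices.

For $s\le T/2$, split $Z=Z_1+Z_2$ at time $s$. The part $Z_2$ is symmetric and independent of $(X,Z_1)$. It satisfies $\mathbb EZ_2^2\ge T/8$ and $\mathbb EZ_2^4\le3(\mathbb EZ_2^2)^2$. By the Paley–Zygmund inequality, the event $\varepsilon Z_2\ge\sqrt T/4$ has probability at least $1/24$ given $(X,Z_1)$. On this event,
$$(-\varepsilon Z)_+\le(|Z_1|-\sqrt T/4)_+\le Z_1^2/\sqrt T.$$
Since $\Gamma\ge0$ always, $\mathbb E\Gamma\ge\frac1{24}\mathbb E(|X|-Z_1^2/\sqrt T)_+$. Using $\mathbb EZ_1^2=s/4$ and $\mathbb E\Gamma\le16R$ completes the proof. ∎
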